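\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Sp}{\mathcal{S}_m^+}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Link Prediction over Graphical Models:\\ Necessary and Sufficient Conditions for Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
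Positive link prediction in a dynamic graphical model can be posed as a regularized likelihood problem that updates a prior spectral density. Alpago, Zorzi and Ferrante proved that this problem has a unique solution for rational priors. We determine exactly how far their theorem extends. The data must admit a positive definite block Toeplitz completion on the prior graph. For every model order $n\ge2$, we characterize the measurable, bounded and coercive priors for which this condition is sufficient for all values of the regularization parameter. The criterion is local in frequency and independent of $n$. For priors continuous at $0$ and $\pi$ it is a scalar integral test, and a prescribed topology enters it only through connectivity. As a consequence, a concave modulus of continuity $\omega$ guarantees solvability if and only if $\int_0dt/\omega(t)=\infty$. In that case we bound the peak of the estimated spectrum explicitly. Otherwise, an arbitrarily small perturbation of any rational prior destroys solvability on an open set of data.
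\end{abstract}

\section{Introduction}\label{sec:intro}
Social, biological and communication networks acquire new edges over time, and detecting them is the aim of \emph{positive link prediction} (PLP). Classical methods rank the candidate edges by looking at the present topology \cite{liben}. When each node carries a time series, one can look instead at the inverse of the spectral density, whose zero entries correspond to conditional independence relations \cite{dahlhaus}. This fact underlies the identification of autoregressive and ARMA graphical models \cite{songsiri,avventi,zorzi}.

Alpago, Zorzi and Ferrante \cite{azf} built a PLP method on it; see \cite{azfstatic} for the static case. The old network is described by a prior spectral density $\Psi$ and the new one by $(\Psi^{-1}+Q)^{-1}$, where the pseudo-polynomial $Q$ optimizes a regularized Whittle likelihood. Their main result \cite[Theorem 1]{azf} is that the optimal $Q$ exists and is unique. A second result \cite[Theorem 2]{azf} treats \emph{link selection}, where the new topology is prescribed. The prior is assumed to be rational, and the proof uses the positivity of the truncated periodogram. The authors remark that most of their results could be carried over to non-rational priors.

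Without graph and regularizer, the problem is Itakura--Saito spectral estimation \cite{enqvist,fmp}. The most general existence theorem we know in that setting is due to Georgiou and Lindquist \cite[Theorem 3]{gl}. It requires $\Psi^{-1}$ to be Lipschitz and the covariance data to be positive definite. All of these conditions are only sufficient. In this paper we replace them by necessary and sufficient ones.
\begin{itemize}
\item[-] We characterize the priors for which PLP is solvable whenever the data allow it, and we identify those data (Theorem \ref{thm:plp}). For priors continuous at $0$ and $\pi$, the only obstacle is what we call a \emph{cusp}: a frequency and a direction at which one scalar integral converges.
\item[-] We do the same for link selection on every graph (Theorem \ref{thm:sel}). A cusp matters exactly when the support of its direction is connected in the graph.
\item[-] We locate the regularity threshold. Osgood's condition $\int_0dt/\omega(t)=\infty$ suffices, even if $\omega$ only bounds second differences from above, and it gives an explicit bound on the solution (Theorem \ref{thm:osgood}). For every concave modulus violating it, existence can fail on an open set of data (Theorem \ref{thm:failure}). In particular, the theorems of \cite{azf} and \cite{gl} do not extend to H\"older priors of any exponent below one.
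\end{itemize}

Several ingredients are known. Minimizing over the closed feasible set and then examining its boundary is the strategy of \cite{bgl,fmp,azf}. The link between attainment and non-integrability on the boundary is a principle of entropy optimization \cite{borwein}; its failure produces the spectral lines of multidimensional covariance extension \cite{ringh}. Our condition on the data is the dynamic analog of the completion criterion for Gaussian graphical models \cite{uhler,bernstein}, whose penalized versions are studied in \cite{lz,carter}. What is new is the description of the exceptional priors, its dependence on the graph, and the sharp threshold.

Section \ref{sec:notation} collects notation and background. Section \ref{sec:plp} states the problem and introduces the conditions on data and prior. Section \ref{sec:existence} proves that they are necessary and sufficient. Section \ref{sec:sharp} deals with the regularity threshold, and Section \ref{sec:conc} concludes.

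\section{Notation and Background}\label{sec:notation}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\mu(F)$ for the least eigenvalue of a Hermitian matrix $F$. Functions on the unit circle are viewed as functions of $\theta\in\TT=\RR/2\pi\ZZ$, and $\int F$ stands for $\int_{-\pi}^{\pi}F(\theta)\,d\theta/2\pi$.

Let $\mathcal L$ be the real space of essentially bounded, Hermitian $m\times m$ functions with $F(-\theta)=\overline{F(\theta)}$. It carries the norm $\|F\|_\infty$ and the inner product $\langle F,G\rangle=\int\tr(FG)$. The coefficients $F_k=\int e^{ik\theta}F$ are real, and $F_{-k}=F_k^\top$. The open set $\Sp$ consists of the $F\in\mathcal L$ such that $F\ge\alpha I$ a.e.\ for some $\alpha>0$.

Given an order $n\ge0$, we set
\[
\Pi F=\sum_{|k|\le n}F_ke^{-ik\theta},\qquad T(F)=[F_{l-k}]_{k,l=0}^{n}.
\]
Then $\Pol=\Pi\mathcal L$ is the space of pseudo-polynomials of degree at most $n$. We denote by $\Cone$ the closed cone of those that are positive semidefinite on $\TT$.

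A graph on $V=\{1,\dots,m\}$ is a symmetric set $\Omega\subseteq V\times V$ containing the diagonal. A matrix is \emph{supported on} $\Omega$ if its other entries vanish, and $\Pol_\Omega$ is the corresponding subspace of $\Pol$. A nonzero vector $v\in\CC^m$ is \emph{$\Omega$-connected} if $\{i:v_i\ne0\}$ induces a connected subgraph of $\Omega$.

\subsection{Preliminaries on Sample Covariances}
A \emph{record} is a finite sequence $\mathsf y(1),\dots,\mathsf y(N)\in\RR^m$. Its truncated periodogram is
\[
R=\Pi(YY^*),\qquad Y(\theta)=N^{-1/2}\sum_{t=1}^N\mathsf y(t)e^{-it\theta}.
\]
The coefficients $R_k$ are the sample covariance lags, and $r:=\tr R_0$ is the sample power. Clearly $\langle P,R\rangle=\int Y^*PY\ge0$ for $P\in\Cone$.

We use two classical facts. By the matrix Fej\'er--Riesz theorem \cite{dritschel}, each $P\in\Cone$ equals $W^*W$ for some $W=\sum_{k=0}^nW_ke^{-ik\theta}$ with $W_k\in\CC^{m\times m}$. By Bernstein's inequality, a scalar trigonometric polynomial $p$ of degree at most $n$ satisfies $\|p'\|_\infty\le n\|p\|_\infty$.

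\begin{lemma}\label{lem:cone}
For $S\in\Pol$,
\begin{equation}\label{eq:toep}
\min\Big\{\langle P,S\rangle:\ P\in\Cone,\ \int\tr P=1\Big\}=\mu(T(S)).
\end{equation}
Hence $\mathcal T:=\{S\in\Pol:T(S)>0\}$ is the interior of the dual cone of $\Cone$. Every $S\in\mathcal T$ is the truncated periodogram of a record.
\end{lemma}
\begin{IEEEproof}
If $P=W^*W$ and $\mathbf W=[W_0\ \cdots\ W_n]$, then $\langle P,S\rangle=\tr(\mathbf WT(S)\mathbf W^*)$ and $\int\tr P=\tr(\mathbf W\mathbf W^*)$. This gives ``$\ge$'' in \eqref{eq:toep}. Equality is attained when the only nonzero row of $\mathbf W$ is a suitable real eigenvector of $T(S)$.

The truncated periodograms of all records form a convex cone: to add those of $Y_1$ and $Y_2$, take $Y_1+e^{-iL\theta}Y_2$ with $L$ a large integer. If $P$ lies in the dual of this cone, then $\int Y^*PY\ge0$ for every trigonometric polynomial $Y$ with real coefficients. The same follows for complex coefficients, because the quadratic form is real and symmetric. By density $P\ge0$, so the dual cone is $\Cone$. The closure of the cone of periodograms therefore contains the open set $\mathcal T$. A convex set in $\Pol$ contains the interior of its closure, and the last claim follows.
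\end{IEEEproof}

\section{Positive Link Prediction with General Priors}\label{sec:plp}
Let $\Psi\in\Sp$ be the prior, and let $K:=\Psi^{-1}$ be supported on the graph $\Omega_\sigma$ of the old network. Define
\begin{align*}
\J(Q)&=-\int\log\det(K+Q)+\langle Q,R\rangle+\lambda h(Q),\\
h(Q)&=\sum_{i<j,\ (i,j)\notin\Omega_\sigma}\ \max_{|k|\le n}|(Q_k)_{ij}|,
\end{align*}
and $\Q^+=\{Q\in\Pol:K+Q\in\Sp\}$. For continuous $K$, this is the domain used in \cite{azf}. Observe that $h$ is a seminorm whose null space is $\Pol_{\Omega_\sigma}$. The PLP problem of \cite{azf} is
\begin{equation}\label{eq:plp}
\argmin_{Q\in\Q^+}\ \J(Q),\qquad\lambda>0.
\end{equation}
The link selection problem for a graph $\Omega_\tau\supseteq\Omega_\sigma$ is
\begin{equation}\label{eq:sel}
\argmin_{\Phi\in\Sp}\ \D(\Phi\|\Psi)\quad\text{subject to}\quad(\Phi_k)_{ij}=(R_k)_{ij},\quad(i,j)\in\Omega_\tau,\ 0\le k\le n,
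\end{equation}
where $\D(\Phi\|\Psi)=\frac12\int[\tr(\Psi^{-1}\Phi)-\log\det(\Psi^{-1}\Phi)-m]$ is the Itakura--Saito pseudo-distance.

\begin{problem}
Find the records for which \eqref{eq:plp} or \eqref{eq:sel} can have a solution, and the priors for which a solution exists for all such records.
\end{problem}

\subsection{Admissible Data}
\begin{definition}
A record, or its truncated periodogram $R$, is \emph{$\Omega$-admissible} if some $S\in\mathcal T$ has the same entries as $R$ on $\Omega$.
\end{definition}

This is equivalent to
\begin{equation}\label{eq:adm}
\langle P,R\rangle>0\qquad\text{for all nonzero }P\in\Cone\cap\Pol_\Omega.
\end{equation}
Indeed, admissibility implies \eqref{eq:adm} by \eqref{eq:toep}. Conversely, suppose that the affine subspace $R+\Pol_\Omega^\perp$ of $\Pol$ misses the open convex cone $\mathcal T$. Separation then gives a nonzero $P\in\Cone\cap\Pol_\Omega$ with $\langle P,R\rangle\le0$.

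\begin{remark}
No hypothesis on the record appears in \cite[Theorem 1]{azf}, but its proof uses $R>0$ on $\TT$. This implies $T(R)>0$, which requires $N\ge(m-1)(n+1)+1$, since $T(R)$ is a Gram matrix of $m(n+1)$ vectors of $\RR^{N+n}$.

Admissibility is much weaker. Suppose the nodes can be ordered so that each has at most $d$ later neighbors in $\Omega$. Then almost every record of length $N\ge d(2n+1)+1$ is $\Omega$-admissible, whatever $m$ is; compare the static bounds in \cite{gross}. To see this, take any set of at most $d+1$ entries of $Y$. For almost every record their products with $e^{-ik\theta}$, $|k|\le n$, are linearly independent, since impulses spaced $2n+1$ apart show that the Gram determinant is a nonzero polynomial. If $P\in\Cone\cap\Pol_\Omega$ and $\langle P,R\rangle=0$, then $PY=0$. The first equation of this system forces the first row and column of $P$ to vanish, and induction gives $P=0$.
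\end{remark}

\subsection{Cusps of the Prior}
To allow for discontinuities, let $\Gamma$ be the support of the image of Lebesgue measure under $\theta\mapsto(\theta,K(\theta))$. Thus $(\theta_0,X)\in\Gamma$ if and only if, outside any given null set, there are $\theta_j\to\theta_0$ with $K(\theta_j)\to X$. At a point of continuity, $X=K(\theta_0)$. The set $\Gamma$ is compact, each such $X$ is supported on $\Omega_\sigma$, and for $Q\in\Pol$
\begin{equation}\label{eq:essinf}
\operatorname*{ess\,inf}_{\theta}\ \mu\big(K(\theta)+Q(\theta)\big)=\min_{(\theta,X)\in\Gamma}\mu\big(X+Q(\theta)\big).
\end{equation}
We say that a scalar or Hermitian function of $t$ is \emph{integrably positive} if, on some neighborhood of $t=0$, it is positive definite a.e.\ and its inverse is integrable.

\begin{definition}\label{def:cusp}
Let $(\theta_0,X)\in\Gamma$ and let $v\in\CC^m$ be a unit vector. Write
\[
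\big(K(\theta_0+t)-X\big)v=a(t)v+w(t),\qquad v^*w(t)=0.
\]
The prior has a \emph{cusp} at $\theta_0$ with direction $v$ if, for some $\beta\in\RR$ and $M>0$, the scalar function
\begin{equation}\label{eq:g}
g(t)=a(t)-\frac{\|w(t)\|^2}{M}+\beta t+Mt^2
\end{equation}
is integrably positive. If $\theta_0\in\{0,\pi\}$, we require $v$ to be real and $\beta=0$.
\end{definition}

This scalar test will be decisive under the following hypothesis:
\begin{equation}\tag{H}
X\text{ is real whenever }(\theta_0,X)\in\Gamma\text{ and }\theta_0\in\{0,\pi\}.
\end{equation}
It holds if $\Psi$ is continuous at $0$ and $\pi$, or real-valued. To cover all of $\Sp$, we also use a matrix version of the test.

\begin{definition}\label{def:obs}
An \emph{$\Omega$-obstruction} consists of a point $(\theta_0,X)\in\Gamma$, Hermitian matrices $A,B$ supported on $\Omega$, and $M>0$, such that $X+A$ is singular and
\begin{equation}\label{eq:C}
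C(t)=K(\theta_0+t)+A+tB+Mt^2I
\end{equation}
is integrably positive. If $\theta_0\in\{0,\pi\}$, we require $A$ and $iB$ to be real.
\end{definition}

Neither definition involves $n$, $\lambda$ or the data. In the following examples $u=|\sin(\theta/2)|$.

\begin{example}
A piecewise Lipschitz prior, possibly with jumps, has no cusp, because $g(t)\le c|t|$ on at least one side of $t=0$. The scalar prior with $K=1+u^\alpha$, $\alpha>0$, has a cusp exactly when $\alpha<1$.
\end{example}

\begin{example}\label{ex:network}
Cusps can involve the whole network. Let $m\ge2$, and let $\phi_1,\dots,\phi_m$ be smooth, nonnegative, $1$-periodic functions with sum one, each equal to one on some open interval. Consider independent agents with
\[
K=I+u^{1/2}\diag\big(\phi_1(\log u),\dots,\phi_m(\log u)\big).
\]
This function is continuous, and smooth away from $\theta_0=0$. If all entries of $v$ are nonzero, then $a\ge u^{1/2}\min_iv_i^2$ and $\|w\|^2\le u$, so $v$ is a cusp direction. If $v_i=0$, then $g=Mt^2$ wherever $\phi_i(\log u)=1$. That set contains intervals $[t_j,(1+c)t_j]$ with $c>0$ and $t_j\downarrow0$, so $1/g$ is not integrable. The cusp directions are therefore the real unit vectors of full support.
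\end{example}

\begin{example}
Coupling can also remove cusps. Let $m=2$, $K_{11}=K_{22}=2+u^{3/4}$ and $K_{12}=K_{21}=u^{1/4}\sin(\log u)$. Each diagonal entry, taken alone, produces a cusp at $0$. If $v_1v_2\ne0$, however, $a=u^{3/4}+2v_1v_2u^{1/4}\sin(\log u)$. If $v_1v_2=0$, then $a=u^{3/4}$ and $\|w\|^2=u^{1/2}\sin^2(\log u)$. In both cases $g$ is negative on intervals accumulating at $0$, so there is no cusp.
\end{example}

\section{Existence and Uniqueness of the Solution}\label{sec:existence}
We treat the two problems together by studying
\begin{equation}\label{eq:gen}
\argmin_{Q\in\Q^+\cap\Pol_\Omega}\ \J(Q),\qquad\Omega\supseteq\Omega_\sigma,\quad\lambda\ge0.
\end{equation}
The argument has three steps. We first solve the problem on the closed feasible set. We then identify the boundary points that can be optimal. Finally, we show that such points are detected by the local tests of Section \ref{sec:plp}.

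Let $\bar\Q=\{Q\in\Pol:K+Q\ge0\text{ a.e.}\}$. On this closed convex set $\J$ is well defined, with values in $(-\infty,+\infty]$. Let $\Omega_0$ be the unpenalized graph: $\Omega_0=\Omega_\sigma$ if $\lambda>0$, and $\Omega_0=\Omega$ if $\lambda=0$. Set
\[
\delta=\min\Big\{\langle P,R\rangle+\lambda h(P):\ P\in\Cone\cap\Pol_\Omega,\ \int\tr P=1\Big\}.
\]
The minimum is over a compact set, and both terms are nonnegative. By \eqref{eq:adm}, $\delta>0$ if and only if $R$ is $\Omega_0$-admissible. By \eqref{eq:toep}, $\delta\ge\mu(T(R))$.

\begin{lemma}\label{lem:closed}
If $\delta=0$, Problem \eqref{eq:gen} is unbounded below. If $\delta>0$, then $\J$ has a unique minimizer $Q_o$ on $\bar\Q\cap\Pol_\Omega$. In that case \eqref{eq:gen} is solvable if and only if $Q_o\in\Q^+$, and $Q_o$ is then its only solution.
\end{lemma}
\begin{IEEEproof}
If $\delta=0$ is attained at $P$, then $sP\in\Q^+$ for $s\ge0$, and $\J(sP)=-\int\log\det(K+sP)\to-\infty$ by monotone convergence.

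Let $\delta>0$. On bounded subsets of $\bar\Q$ the integrand $-\log\det(K+Q)$ is uniformly bounded below, so $\J$ is lower semicontinuous by Fatou's lemma. Also, $\J(0)$ is finite. Suppose a sublevel set contains a sequence with $s_j=\|Q^{(j)}\|_\infty\to\infty$. Along a subsequence, $Q^{(j)}/s_j$ tends to a nonzero $P\in\Cone\cap\Pol_\Omega$. Since $\int\log\det(K+Q^{(j)})\le m\log(\|K\|_\infty+s_j)$, we get
\[
\liminf_j\J(Q^{(j)})/s_j\ge\langle P,R\rangle+\lambda h(P)>0,
\]
a contradiction. Sublevel sets are thus compact, and a minimizer exists.

If $\J$ is finite at two distinct points, the corresponding matrices $K+Q$ are positive definite and distinct a.e. Uniqueness follows from the strict convexity of $-\log\det$. Finally, $\Q^+$ is open, so a solution of \eqref{eq:gen} is a local, hence global, minimizer on $\bar\Q\cap\Pol_\Omega$.
\end{IEEEproof}

The next estimates hold whether or not $Q_o$ is on the boundary.

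\begin{lemma}\label{lem:apriori}
Let $\delta>0$. Then $K+Q_o>0$ a.e.\ and
\begin{equation}\label{eq:power}
\int\tr(K+Q_o)^{-1}\le r,
\end{equation}
with equality if $Q_o\in\Q^+$. Moreover, the second derivative of $Q_o$ in $\theta$ satisfies
\begin{equation}\label{eq:b}
\|Q_o''\|_\infty\le2b,\qquad b:=\frac{n^2(n+1)(m+r\|K\|_\infty)}{2\delta}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
As $\J(Q_o)<\infty$, the eigenvalues $\nu_i$ of $K+Q_o$ are positive a.e. For $s>0$ we have $h(Q_o+sI)=h(Q_o)$, so $\J(Q_o+sI)\ge\J(Q_o)$ reads
\[
\int\sum_{i=1}^m\frac1s\log\Big(1+\frac{s}{\nu_i}\Big)\le r.
\]
Monotone convergence as $s\downarrow0$ gives \eqref{eq:power}. If $Q_o\in\Q^+$, then $s\mapsto\J(Q_o+sI)$ is differentiable at $0$ with zero derivative, which is equality in \eqref{eq:power}.

For $0<s<1$ we have $K+(1-s)Q_o\ge(1-s)(K+Q_o)$. Hence
\[
0\le\J((1-s)Q_o)-\J(Q_o)\le-m\log(1-s)-s\big[\langle Q_o,R\rangle+\lambda h(Q_o)\big],
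\]
and letting $s\downarrow0$ shows that the bracket is at most $m$. The function $P=Q_o+\|K\|_\infty I$ belongs to $\Cone\cap\Pol_\Omega$, so $\delta\int\tr P\le m+r\|K\|_\infty$. Writing $P=W^*W$ and using the Cauchy--Schwarz inequality, we get $\|P\|_\infty\le(n+1)\int\tr P$. Two applications of Bernstein's inequality to $v^*Pv$, for each unit vector $v$, give \eqref{eq:b}.
\end{IEEEproof}

Call $Q\in\bar\Q\setminus\Q^+$ \emph{exceptional} if $K+Q>0$ a.e.\ and $(K+Q)^{-1}$ is integrable. By Lemma \ref{lem:apriori}, $Q_o$ either lies in $\Q^+$ or is exceptional. Conversely, every exceptional point is optimal for some data.

\begin{lemma}\label{lem:data}
Let $Q\in\Pol_\Omega$ be exceptional. For every sufficiently small $\lambda\ge0$ there is a record with $T(R)>0$ for which \eqref{eq:gen} has no solution. If $Q\in\Pol_{\Omega_\sigma}$, one record has this property for all $\lambda\ge0$.
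\end{lemma}
\begin{IEEEproof}
Let $\Phi=(K+Q)^{-1}$ and $S=\Pi\Phi$. For nonzero $P\in\Cone$ we have $\langle P,S\rangle=\int\tr(P\Phi)>0$, so $S\in\mathcal T$. Let $Z\in\Pol$ be a subgradient of $h$ at $Q$, with $Z=0$ if $Q\in\Pol_{\Omega_\sigma}$. Then $R=S-\lambda Z$ lies in $\mathcal T$ for small $\lambda$, and for all $\lambda$ if $Z=0$. By Lemma \ref{lem:cone}, it comes from a record.

The value $\J(Q)$ is finite, since $\log\det\Phi\le\tr\Phi$. For $\tilde Q\in\bar\Q$, the tangent inequality for $-\log\det$ and the subgradient inequality give
\[
\J(\tilde Q)-\J(Q)\ge\langle\tilde Q-Q,\,-S+R+\lambda Z\rangle=0.
\]
Thus $Q_o=Q\notin\Q^+$, and Lemma \ref{lem:closed} applies.
\end{IEEEproof}

Being exceptional is a global property of $K+Q$. We now show that the existence of such a $Q$ is a local property of $K$.

\begin{lemma}\label{lem:local}
If $\Pol_\Omega$ contains an exceptional point, there is an $\Omega$-obstruction. The converse holds for $n\ge2$.
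\end{lemma}
\begin{IEEEproof}
Let $Q\in\Pol_\Omega$ be exceptional. By \eqref{eq:essinf}, $X+Q(\theta_0)$ is singular for some $(\theta_0,X)\in\Gamma$. Take $A=Q(\theta_0)$, $B=Q'(\theta_0)$ and $M>\frac12\|Q''\|_\infty$. Taylor's formula gives $C(t)\ge(K+Q)(\theta_0+t)$, so $C$ is integrably positive. If $\theta_0\in\{0,\pi\}$, the symmetry $Q(-\theta)=\overline{Q(\theta)}$ makes $A$ and $iB$ real.

Conversely, let an $\Omega$-obstruction be given. We construct $U\in\Pol_\Omega$ with $U(\theta_0)=A$ and $U'(\theta_0)=B$, together with a scalar function $p$. If $\theta_0\in\{0,\pi\}$, set
\[
U=A+B\sin(\theta-\theta_0),\qquad p=1-\cos(\theta-\theta_0).
\]
Otherwise set
\[
U=E_0+E_1\cos\theta+i(F_1\sin\theta+F_2\sin2\theta),\qquad p=(\cos\theta-\cos\theta_0)^2,
\]
with $E_0,E_1$ real symmetric and $F_1,F_2$ real skew-symmetric. The pairs $(1,\cos\theta)$ and $(\sin\theta,\sin2\theta)$ have Wronskians $-\sin\theta$ and $-2\sin^3\theta$, which are nonzero at $\theta_0$. The interpolation conditions can thus be solved entry by entry, and the solution is supported on $\Omega$.

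In both cases $p$ is even and nonnegative, has degree at most two, and vanishes only at $\pm\theta_0$, where $p''>0$. Fix a small $t_0>0$ and let $Q=U+cpI$. For large $c$, we have $(K+Q)(\theta_0+t)\ge C(t)$ for $|t|\le t_0$, and $K+Q\ge I$ a.e.\ outside the arcs of radius $t_0$ around $\pm\theta_0$. The arc around $-\theta_0$ is covered by symmetry. Hence $K+Q>0$ a.e., with integrable inverse. Since $X+Q(\theta_0)=X+A$ is singular, \eqref{eq:essinf} shows that $Q\notin\Q^+$.
\end{IEEEproof}

It remains to eliminate the matrices $A$ and $B$. This is where the graph comes in.

\begin{lemma}\label{lem:scalar}
Assume (H) and let $\Omega\supseteq\Omega_\sigma$. There is an $\Omega$-obstruction if and only if there is a cusp with $\Omega$-connected direction.
\end{lemma}
\begin{IEEEproof}
Given a unit vector $v$, partition $C(t)$ according to $\CC v\oplus v^\perp$. Denote the Schur complement by $s(t)=C_{11}-C_{21}^*C_{22}^{-1}C_{21}$. If $m=1$, all terms involving $v^\perp$ are absent.

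Let an $\Omega$-obstruction be given. The singular matrix $G=X+A$ is supported on $\Omega$. It is a limit of positive definite values of $C$, so $G\ge0$. Choose a unit null vector $v$ of $G$ with minimal support. If $\theta_0\in\{0,\pi\}$, then $G$ is real by (H), and we choose among real vectors.

This $v$ is $\Omega$-connected. Otherwise $v=x+y$, where $x$ and $y$ are nonzero and have disjoint supports joined by no edge. Then $0=v^*Gv=x^*Gx+y^*Gy$, so $Gx=0$, against minimality.

Set $\beta=v^*Bv$, which is zero if $\theta_0\in\{0,\pi\}$, and $z=Bv-\beta v$. Since $Gv=0$,
\[
C_{11}=a(t)+\beta t+Mt^2,\qquad C_{21}=w(t)+tz.
\]
For a.e.\ small $t$ we have $0<C_{22}\le cI$, with $c$ a constant. From $\|w+tz\|^2\ge\frac12\|w\|^2-t^2\|z\|^2$ we obtain
\[
0<s(t)\le a(t)-\frac{\|w(t)\|^2}{2c}+\beta t+\Big(M+\frac{\|z\|^2}{c}\Big)t^2.
\]
Let $g$ be given by \eqref{eq:g} with $M$ replaced by $\max\{2c,M+\|z\|^2/c\}$. Then $g\ge s>0$ and $1/g\le1/s=v^*C^{-1}v$. So $g$ is integrably positive, and we have a cusp.

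Conversely, let a cusp with $\Omega$-connected direction $v$ be given. Define a Hermitian matrix $L$ by
\[
x^*Lx=\sum_{i:\,v_i=0}|x_i|^2+\sum_{(i,j)\in\Omega:\,v_iv_j\ne0}\Big|\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big|^2.
\]
This rescaled graph Laplacian is positive semidefinite, supported on $\Omega$, and real if $v$ is real. By connectivity, its kernel is $\CC v$. Take $A=-X+cL$ and $B=\beta I$. These matrices are supported on $\Omega$, satisfy the reality conditions by (H), and make $X+A$ singular.

Now $C_{11}=a(t)+\beta t+Mt^2$ and $C_{21}=w(t)$. For large $c$ we also have $C_{22}\ge MI$ for a.e.\ small $t$. Then $s\ge g>0$, so $C>0$, and
\[
\tr C^{-1}=\tr C_{22}^{-1}+\frac{1+\|C_{22}^{-1}w\|^2}{s}\le\frac{m-1}{M}+\frac{1+\|w\|^2/M^2}{g}.
\]
As $w$ is bounded, $C$ is integrably positive.
\end{IEEEproof}

The lemmas combine into our main result.

\begin{theorem}\label{thm:plp}
Let $\Psi\in\Sp$. Problem \eqref{eq:plp} has at most one solution, and has none unless the record is $\Omega_\sigma$-admissible. For $n\ge2$ the following are equivalent:
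\begin{enumerate}
\item[(a)] Problem \eqref{eq:plp} has a solution for every $\lambda>0$ and every $\Omega_\sigma$-admissible record;
\item[(b)] there is no $(V\times V)$-obstruction.
\end{enumerate}
Under (H), they are also equivalent to:
\begin{enumerate}
\item[(c)] $\Psi$ has no cusp.
\end{enumerate}
If $n\ge2$ and (b) fails, then for each sufficiently small $\lambda>0$ some record with $T(R)>0$ yields no solution. If there is even an $\Omega_\sigma$-obstruction, one such record serves for all $\lambda>0$. The implication (b)$\Rightarrow$(a) also holds for $n=0,1$.
\end{theorem}
\begin{IEEEproof}
Take $\Omega=V\times V$ in \eqref{eq:gen}. The first claim is Lemma \ref{lem:closed}. Under (b), Lemma \ref{lem:local} excludes exceptional points. Then $Q_o\in\Q^+$ by Lemma \ref{lem:apriori}, which gives (a) for every $n$. The non-existence claims, and with them (a)$\Rightarrow$(b), follow from Lemma \ref{lem:local}, applied to $V\times V$ or to $\Omega_\sigma$, and from Lemma \ref{lem:data}. Lemma \ref{lem:scalar} gives (b)$\Leftrightarrow$(c).
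\end{IEEEproof}

Duality yields the corresponding result for a prescribed topology.

\begin{theorem}\label{thm:sel}
Let $\Psi\in\Sp$ and $\Omega_\tau\supseteq\Omega_\sigma$. Problem \eqref{eq:sel} has at most one solution, and has none unless the record is $\Omega_\tau$-admissible. For $n\ge2$, it has a solution for every $\Omega_\tau$-admissible record if and only if there is no $\Omega_\tau$-obstruction. Under (H), this holds if and only if no cusp has an $\Omega_\tau$-connected direction.
\end{theorem}
\begin{IEEEproof}
Consider \eqref{eq:gen} with $\Omega=\Omega_\tau$ and $\lambda=0$. We show that, for every $n$, the map $Q\mapsto(K+Q)^{-1}$ takes its solutions onto those of \eqref{eq:sel}. The claims then follow from Lemmas \ref{lem:closed}--\ref{lem:scalar} as above.

The constraints in \eqref{eq:sel} say that $\Phi-R\perp\Pol_\Omega$. For $\Phi=(K+Q)^{-1}$, this is the stationarity condition of \eqref{eq:gen}. Let $Q_o$ solve \eqref{eq:gen}, so that $\Phi_o=(K+Q_o)^{-1}$ is feasible. Any feasible $\Phi$ satisfies $\langle Q_o,\Phi-\Phi_o\rangle=0$, whence
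\[
\D(\Phi\|\Psi)=\D(\Phi_o\|\Psi)+\D(\Phi\|\Phi_o).
\]
So $\Phi_o$ is the unique solution of \eqref{eq:sel}.

Conversely, let $\Phi$ solve \eqref{eq:sel}. Since $\Sp$ is open, $\langle\Phi^{-1}-K,\Delta\rangle=0$ for all $\Delta\in\mathcal L$ orthogonal to $\Pol_\Omega$. Choose for $\Delta$ the component of $\Phi^{-1}-K$ orthogonal to $\Pol_\Omega$. It follows that $Q=\Phi^{-1}-K$ lies in $\Q^+\cap\Pol_\Omega$. This point is stationary, so it solves \eqref{eq:gen}.
\end{IEEEproof}

For the prior of Example \ref{ex:network} and $n\ge2$, link selection is therefore solvable for all admissible records if and only if $\Omega_\tau$ is disconnected.

\begin{remark}
The equivalences need $n\ge2$. The scalar prior with $K=1+|\cos\theta|^{1/2}+2\sin^2\theta$ has cusps at $\pm\pi/2$. Let $n\le1$ and $Q\in\bar\Q$. The value of $K+Q$ at $\pm\pi/2$ exceeds by one the mean of its values at $0$ and $\pi$. Thus $K+Q$ can vanish only where it is smooth, and no point is exceptional.
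\end{remark}

\begin{remark}
In the recursive scheme of \cite{azf}, each estimate becomes the next prior. By Taylor's formula, adding a pseudo-polynomial to $K$ does not affect condition (b) of Theorem \ref{thm:plp}. If the initial prior satisfies (b), every step therefore has a unique solution, provided its record is admissible for the current graph.
\end{remark}

\section{Sharp Regularity Results}\label{sec:sharp}
We now determine how much regularity guarantees a solution. We give a sufficient condition with a quantitative conclusion, and then show that it cannot be relaxed. Both results are stated for \eqref{eq:gen}, so they cover link prediction and link selection. By a \emph{concave modulus} we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\pi]$ that vanishes exactly at $0$.

\subsection{Osgood Priors}
\begin{theorem}\label{thm:osgood}
Let $K$ be continuous. Suppose that a measurable function $\omega\ge0$ satisfies
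\begin{equation}\label{eq:second}
\frac{K(\theta+t)+K(\theta-t)}{2}-K(\theta)\le\omega(t)I,\qquad\theta\in\TT,\ 0\le t\le\pi,
\end{equation}
and
\begin{equation}\label{eq:osgood}
\int_0^\pi\frac{dt}{\omega(t)+t^2}=\infty.
\end{equation}
Then \eqref{eq:gen} has a unique solution for every $n\ge0$ and every $\Omega_0$-admissible record. With $\Phi_o=(K+Q_o)^{-1}$, $\epsilon=1/\|\Phi_o\|_\infty$ and $b$ as in \eqref{eq:b},
\begin{equation}\label{eq:margin}
\frac1\pi\int_0^\pi\frac{dt}{\epsilon+\omega(t)+bt^2}\le r.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $Q_o$ be the minimizer of Lemma \ref{lem:closed}. Define $\epsilon=\min_\theta\mu(K+Q_o)\ge0$, attained at $\theta_0$ with unit eigenvector $v$. Put $f(t)=v^*(K+Q_o)(\theta_0+t)v$, which is positive a.e. By \eqref{eq:second} and \eqref{eq:b},
\[
\tfrac12\big(f(t)+f(-t)\big)\le\epsilon+\omega(t)+bt^2.
\]
Every positive definite $F$ satisfies $\tr F^{-1}\ge1/(v^*Fv)$. So \eqref{eq:power} and the convexity of $x\mapsto1/x$ give
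\[
r\ge\frac1{2\pi}\int_0^\pi\Big(\frac1{f(t)}+\frac1{f(-t)}\Big)dt\ge\frac1\pi\int_0^\pi\frac{dt}{\epsilon+\omega(t)+bt^2}.
\]
By \eqref{eq:osgood} this forces $\epsilon>0$. Hence $Q_o\in\Q^+$ and $\epsilon=1/\|\Phi_o\|_\infty$.
\end{IEEEproof}

The theorem covers log-Lipschitz priors, among which are nowhere differentiable ones. It also strengthens the conclusion of \cite{azf} for rational priors. Take $\omega(t)=\frac12\|K''\|_\infty t^2$, set $b_1=b+\frac12\|K''\|_\infty$, and restrict the integral in \eqref{eq:margin} to $b_1t^2\le\epsilon$. This gives
\[
\|\Phi_o\|_\infty\le\max\{2r,\ 4\pi^2b_1r^2\}.
\]

\begin{remark}
The bound \eqref{eq:margin} is asymptotically exact for every concave modulus satisfying \eqref{eq:osgood}. We have $\omega(t)\ge ct$ with $c=\omega(\pi)/\pi$. Dropping the term $bt^2$ thus increases the integrand by at most $b/(c(c+bt))$, so
\[
\frac1\pi\int_0^\pi\frac{dt}{\epsilon+\omega(t)}\le r+\frac1{\pi c}\log\Big(1+\frac{\pi b}{c}\Big).
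\]
Now let $m=1$, $K=1+\omega(|\theta|)$ on $[-\pi,\pi]$, and $R=\Pi\big[(\epsilon+\omega(|\theta|))^{-1}\big]$ with $0<\epsilon\le1$. Then $Q_o=\epsilon-1$, and the left side equals $r$, which tends to infinity as $\epsilon\downarrow0$. Since $\delta\ge1/(1+\omega(\pi))$, the right side is $r+O(\log r)$.
\end{remark}

\begin{remark}
There is also an exact criterion in terms of the coefficients of $K$. Let $a_k\ge0$ be summable, and put $\omega(t)=2\sum_{k\ge1}a_k(1-\cos kt)$. If $\|K_k\|\le a_k$ for $k\ge1$, then \eqref{eq:second} holds. If \eqref{eq:osgood} fails, $K=(1+\omega)I$ obeys these bounds and has a cusp at $0$ along each coordinate vector. For $n\ge2$, solvability for all these priors and all admissible records is therefore equivalent to \eqref{eq:osgood}. For instance, $a_k=k^{-2}(\log k)^\alpha$, $\alpha>0$, qualifies exactly when $\alpha\le1$. Condition \eqref{eq:osgood} here is the Chung--Fuchs recurrence test \cite{chung} for the symmetric random walk whose step probabilities are proportional to $a_{|k|}$.
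\end{remark}

\subsection{Failure Beyond the Osgood Condition}
Lemma \ref{lem:data} produces particular records without a solution, and one might hope that they form a null set. The next result shows that they need not.

\begin{theorem}\label{thm:failure}
Let $\omega$ be a concave modulus with $\int_0^\pi dt/\omega(t)<\infty$. There is an even function $\kappa\ge0$ on $\TT$, with $|\kappa(\theta+t)-\kappa(\theta)|\le8\omega(t)$ for $0\le t\le\pi$, that has the following property. Let $\Psi_\circ\in\Sp$ be rational, let $n\ge0$ and $\eta,\gamma>0$, and take the prior
\[
\Psi=(\Psi_\circ^{-1}+\eta\kappa I)^{-1},
\]
which has the same graph as $\Psi_\circ$. Then there is $\rho<\infty$ such that \eqref{eq:gen} has no solution, for any $\Omega$ and any $\lambda\ge0$, whenever
\begin{equation}\label{eq:baddata}
r>\rho\qquad\text{and}\qquad T(R)\ge\gamma rI.
\end{equation}
\end{theorem}
\begin{IEEEproof}
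The function $\kappa$ will be a series of Takagi type \cite{allaart}.

\emph{Step 1: construction.} For $j\ge0$ let $\ell_j=\pi2^{-j}$ and $s_j=\omega(\ell_j)/\ell_j$. By concavity, $s_j$ is nondecreasing. Also $\sum_j1/s_j<\infty$, because $\int_{\ell_{j+1}}^{\ell_j}dt/\omega(t)\ge1/(2s_j)$. Define
\[
\xi_{-1}=0,\qquad\xi_0=s_0,\qquad\xi_{j+1}=\min\{s_{j+1},\tfrac32\xi_j\}\quad(j\ge0).
\]
This sequence is nondecreasing, and $\xi_j\le s_j$. Summing the inequalities $1/\xi_{j+1}\le1/s_{j+1}+2/(3\xi_j)$ gives
\begin{equation}\label{eq:xi}
\sum_{j\ge0}\frac1{\xi_j}\le3\sum_{j\ge0}\frac1{s_j}<\infty.
\end{equation}
Put $c_j=\xi_j-\xi_{j-1}\ge0$, so that $\sum_jc_j=\infty$. Set
\[
d_j(\theta)=\dist(\theta,2\ell_j\ZZ),\qquad\kappa=\sum_{j\ge0}c_jd_j.
\]
Each $d_j$ is even, $2\pi$-periodic and $1$-Lipschitz, with values in $[0,\ell_j]$. Since $\xi_{j+1}\le\frac32\xi_j$, we have $\sum_{j>l}c_j\ell_j\le3\xi_l\ell_l$. The series thus converges uniformly, and for $\ell_{l+1}<t\le\ell_l$
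\[
|\kappa(\theta+t)-\kappa(\theta)|\le\xi_lt+3\xi_l\ell_l\le4\omega(\ell_l)\le8\omega(t).
\]

\emph{Step 2: a uniform minorant.} We claim that for every $\Lambda>0$ there is $\chi\ge0$ with $\int1/\chi<\infty$ such that, for real $f\in C^2(\TT)$,
\begin{equation}\label{eq:minorant}
f''\le\Lambda,\quad f+\kappa\ge0\qquad\Longrightarrow\qquad f+\kappa\ge\chi.
\end{equation}
As $\sum c_j=\infty$ and $\sum\ell_j<\infty$, there are indices $p<q$ with $c_p\ge\Lambda\ell_p$ and $c_q>0$. Let $\chi=\sum_{j\ge q}c_jd_j$.

Consider an interval $[x,x+2\ell_p]$ with $x\in2\ell_p\ZZ$. The functions $d_j$ with $j<p$ are affine on it, and those with $j\ge p$ vanish at its endpoints. Hence $\varphi=f+\sum_{j<p}c_jd_j$ is nonnegative at the endpoints and satisfies $\varphi''\le\Lambda$ inside. It follows that
\[
\varphi(\theta)\ge-\frac\Lambda2(\theta-x)(x+2\ell_p-\theta)\ge-\Lambda\ell_pd_p(\theta)\ge-c_pd_p(\theta).
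\]
Adding $\sum_{j\ge p}c_jd_j$ proves \eqref{eq:minorant}.

For integrability, suppose that $t=d_q(\theta)\in(\ell_{l+1},\ell_l]$ with $l\ge q$. Then $d_j(\theta)=t$ for $q\le j\le l$, so $\chi(\theta)\ge(\xi_l-\xi_{q-1})t$. Under $d\theta/2\pi$, the function $d_q$ is uniformly distributed on $[0,\ell_q]$. Therefore
\[
\int\frac1\chi\le\frac{\log2}{\ell_q}\sum_{l\ge q}\frac1{\xi_l-\xi_{q-1}}.
\]
The denominators are at least $c_q>0$, and eventually at least $\xi_l/2$. The sum is finite by \eqref{eq:xi}.

\emph{Step 3: conclusion.} Let $r\ge1$ and $T(R)\ge\gamma rI$, so that $\delta\ge\gamma r$. By \eqref{eq:b},
\[
\|Q_o''\|_\infty\le n^2(n+1)(m+\|K\|_\infty)/\gamma.
\]
For a unit vector $v$, set $f=\eta^{-1}v^*(\Psi_\circ^{-1}+Q_o)v$. Then $f+\kappa\ge0$, and $f''\le\Lambda$ for a constant $\Lambda$ independent of $v$, $R$, $\Omega$ and $\lambda$. By \eqref{eq:minorant}, $K+Q_o\ge\eta\chi I$. Hence
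\[
\int\tr(K+Q_o)^{-1}\le\rho:=\max\Big\{1,\ \frac m\eta\int\frac1\chi\Big\}.
\]
If $r>\rho$, inequality \eqref{eq:power} is strict. Then $Q_o\notin\Q^+$ by Lemma \ref{lem:apriori}, and \eqref{eq:gen} has no solution by Lemma \ref{lem:closed}.
\end{IEEEproof}

A concave modulus satisfies $\omega(t)\ge ct$, so \eqref{eq:osgood} is equivalent to $\int_0^\pi dt/\omega(t)=\infty$. Moreover, $\Psi$ and $K$ have the same moduli of continuity up to constants. Theorems \ref{thm:osgood} and \ref{thm:failure} thus give a dichotomy, valid for each fixed $m$, $n$, $\lambda$ and each pair of graphs: \emph{all priors with modulus of continuity $O(\omega)$ yield a solution for all admissible records if and only if $\int_0^\pi dt/\omega(t)=\infty$.}

\begin{remark}
The failure is not caused by short or degenerate records. For $\gamma<1/m$, the set \eqref{eq:baddata} contains a neighborhood of $R=sI$ for each large $s$. More generally, take any stationary ergodic process with spectral density in $\Sp$ and multiply it by a large enough gain. For a suitable $\gamma$, its covariances satisfy \eqref{eq:baddata} strictly. Almost surely, the problem then has no solution for all large $N$. Accepting the boundary minimizer does not restore covariance matching, since the density $(K+Q_o)^{-1}$ carries power at most $\rho$, however large $r$ is.
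\end{remark}

\section{Conclusions}\label{sec:conc}
We have replaced the sufficient conditions of \cite{azf} for link prediction and link selection by necessary and sufficient ones. The data need only be completable on the unpenalized graph. The prior must pass a local test, which is the same for all orders $n\ge2$. Under (H) the test is scalar and depends on the graph only through connectivity. Among concave moduli of continuity, the dividing line is Osgood's condition.

The characterization in Theorem \ref{thm:plp} concerns all values of $\lambda$ at once. For a single large $\lambda$, it leaves open whether a cusp whose direction is disconnected in the prior graph can prevent existence.

\end{document}
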